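# THE ASYMMETRIC SIGNUM ALGORITHM WITHOUT MONOTONICITY: TWO CONTROLS VERSUS THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Powell optimize a quantile of a random convex function by following asymmetric signs of its partial derivatives, under a monotonicity condition that ties these derivatives to the function values. We study the algorithm on a box in $\mathbb R^d$ without that condition. For $d=2$, we prove that the iterates almost surely approach the set of coordinatewise quantile points, provided that the samples are strictly convex and their coordinatewise minimizers have finite expected variation. This covers every random positive definite quadratic, however heavy its tails. For $d=3$, we give such a quadratic whose only coordinatewise quantile point is the unique minimizer of its median, and for which the iterates, with the usual polynomial stepsizes, almost surely fail to converge. We also show that a smooth vector field whose $i$th component has a negative derivative in the $i$th variable, for each $i$, is the drift of the algorithm for some random strongly convex function whenever it takes values in $1/d$ times the box of possible steps. For $d\ge2$, the factor $1/d$ is sharp.

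**Key words.** quantile optimization, signum functions, stochastic approximation, Bendixson criterion, heavy tails

**AMS subject classification.** 62L20, 90C15, 37N40

## 1. Introduction.

In a heavy-tailed problem the stochastic gradient may have no mean, but its sign always has one. Kim and Powell [12] use this fact to minimize a quantile of a random convex function $F(\theta)$. Each control moves up or down according to the sign of the corresponding partial derivative of one sample. Their guarantee rests on a monotonicity condition: ranking the samples by any partial derivative must reproduce, or reverse, their ranking by value. With several controls this is restrictive, since even a quadratic with independent Gaussian linear coefficients violates it. The algorithm can be run regardless. Does convexity still make it settle down, and does the number of controls matter? The case of two controls is of particular interest, since the trading policy in [12] has two thresholds.

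The symmetric form of the algorithm is known in machine learning as signSGD [5]. Its standard analyses require the sampled sign to agree with the sign of the true gradient more often than not ([5], [15]). Otherwise it responds to medians rather than means [6], and it can stall at a nonoptimal point even in the plane ([11], [15]). The related sign-sign least squares recursion is unstable for some inputs [8]. In social choice, Garg et al. [9] prove convergence of a similar voting procedure when utilities are separable across coordinates, and they leave the nonseparable case open.

The closest ideas come from game dynamics. Corchón and Mas-Colell [7] show that smooth gradient and best reply dynamics converge for two players with scalar strategies, but can be chaotic for three. The mechanism in the plane is Bendixson's criterion, by which a field of negative divergence has no closed orbit. Benaïm and Hirsch [3] carry this over to stochastic approximation with smooth area-decreasing fields. Ghosh [10] recently removed smoothness for exact trajectories of best response dynamics with continuous best responses. These results do not cover the signum algorithm. Its drift is discontinuous already for finitely many samples, its divergence can vanish on open sets, and its iterates only approximate trajectories.

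Our main result, Theorem 3.4, is a convergence theorem for two controls which allows all of these features and needs no symmetry of the noise. It assumes strict convexity and a variation condition that every random positive definite quadratic satisfies. The proof turns recurrence of the iterates into a bounded function, built from winding numbers, and applies a weak form of Bendixson's criterion to that function. We then show that, up to a sharp factor $1/d$, convexity places no restriction on a smooth drift beyond monotonicity of each component in its own variable. Thus the arbitrary dynamics found in games also occur when a single random strongly convex function is sampled.

We set up the algorithm in §2 and treat two controls in §3. The possible drifts are studied in §4. An explicit Cauchy example with three controls is given in §5, and §6 lists what remains open.

## 2. The Algorithm and Its Equilibria.

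Let $\Theta=\prod_{i=1}^d[l_i,r_i]$ with $l_i<r_i$, and let $\Pi$ be the projection onto $\Theta$. Let $F(\cdot,\omega)$ be convex on a neighborhood of $\Theta$, and let $(\partial_1F,\dots,\partial_dF)$ be a jointly measurable choice of subgradient. Fix levels $\alpha_i\in(0,1)$ and put $sgn_\alpha(t)=\mathbf 1\{t\ge0\}-\alpha$. Starting from $\theta_0\in\Theta$, the algorithm is

$$\theta_{n+1}=\Pi\Big(\theta_n-\gamma_n\big(sgn_{\alpha_i}(\partial_iF(\theta_n,\omega_{n+1}))\big)_{i\le d}\Big).\tag{2.1}$$

The sample $\omega_{n+1}$ is $\mathcal F_{n+1}$-measurable, independent of $\mathcal F_n$, and has law $\mathbb P$. The stepsize $\gamma_n>0$ is $\mathcal F_n$-measurable, with

$$\sum_n\gamma_n=\infty\quad\text{and}\quad\sum_n\gamma_n^2<\infty\quad a.s.$$

This is the recursion of [12] with arbitrary levels, a common stepsize, and a projection. Stepsizes in fixed ratios reduce to this case by rescaling the coordinates. The *drift* of $F$ is the field

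$$g_i(\theta):=\alpha_i-\mathbb P[\partial_iF(\theta)\ge0],\qquad\theta\in\Theta.\tag{2.2}$$

By convexity, $g_i$ is nonincreasing in $\theta^i$.

For the rest of this section, assume that the samples are strictly convex. Let $b_i(\theta,\omega)$ be the minimizer of $F(\cdot,\omega)$ over the $i$th coordinate in $[l_i,r_i]$, with the other coordinates fixed at those of $\Pi\theta$. It is continuous on $\mathbb R^d$ and does not depend on $\theta^i$. On $\Theta$, we have $\partial_iF>0$ if $\theta^i>b_i$, and $\partial_iF<0$ if $\theta^i<b_i$. For $\theta\in\mathbb R^d$, define

$$v_i(\theta):=\alpha_i-\mathbb P[b_i(\theta)\le\theta^i],\qquad \bar v_i(\theta):=\alpha_i-\mathbb P[b_i(\theta)<\theta^i].$$

Put $V_i:=[v_i,\bar v_i]$ and $V:=\prod_iV_i$. Then $g(\theta)\in V(\theta)$ on $\Theta$. The set of *coordinatewise quantile points* is

$$Z:=\{\theta:0\in V(\theta)\}\subseteq\Theta.$$

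At such a point, each control is an $\alpha_i$-quantile of the values that the samples would choose for it, given the other controls. When every $\alpha_i=1/2$, these are the issue-by-issue majority equilibria of Kramer [13]. They need not minimize a quantile of $F$, since adding a random constant to $F$ changes its quantiles but not (2.1).

For a set $U$, let $V[U]$ be the smallest closed box containing $V(\theta)$ for all $\theta\in U$. By Fatou's lemma, $v_i$ is lower semicontinuous and $\bar v_i$ is upper semicontinuous. Hence $Z$ is compact, and $V[B(\theta,r)]$ decreases to $V(\theta)$ as $r\downarrow0$, where $B$ denotes an open ball. In particular, for each $p\notin Z$ there are $c,r>0$ and a signed coordinate vector $e$ such that

$$e\cdot\xi\ge c,\qquad\forall\xi\in V[B(p,5r)].\tag{2.3}$$

We first remove the noise, in the spirit of the differential inclusion method [4].

**Proposition 2.1.** *Assume that the samples are strictly convex. Almost surely, there are a bounded piecewise linear path $z:[0,\infty)\to\mathbb R^d$ with the same limit points as $(\theta_n)$, and a function $\varepsilon(t)\to0$, such that off the break points*

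$$\dot z(t)\in V[B(z(t),\varepsilon(t))].\tag{2.4}$$

*Almost surely, if $(\theta_n)$ converges, then its limit is in $Z$.*

**Proof:** Let $w_n:=\mathbb E[(\theta_{n+1}-\theta_n)/\gamma_n\mid\mathcal F_n]$. We claim that $w_n\in V[B(\theta_n,\gamma_n)]$.

If the projection would not shorten a downward step in coordinate $i$, then $w_n^i\le g_i(\theta_n)\le\bar v_i(\theta_n)$. If it would, then $B(\theta_n,\gamma_n)$ contains a point whose $i$th coordinate is below $l_i$. At that point $\bar v_i=\alpha_i\ge w_n^i$. The lower bound is symmetric, which proves the claim.

The process $M_n:=\sum_{k<n}(\theta_{k+1}-\theta_k-\gamma_kw_k)$ is a local martingale with increments bounded by $\sqrt d\,\gamma_k$. It therefore converges almost surely. Put $z_n:=\theta_n-M_n+M_\infty$. Then $z_n-\theta_n\to0$ and $z_{n+1}=z_n+\gamma_nw_n$. Traversing the segment from $z_n$ to $z_{n+1}$ in time $\gamma_n$ gives (2.4).

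If $p\notin Z$, then (2.3) and (2.4) give $e\cdot\dot z\ge c$ at all late times at which $z\in B(p,4r)$. Thus $z$ cannot remain in this ball, and it cannot converge to $p$. □

## 3. Convergence with Two Controls.

Throughout this section $d=2$. We write $\theta=(x,y)$, so that the coordinatewise minimizers are random continuous functions $b_1(y)$ and $b_2(x)$. We also write $\nabla^\perp u:=(\partial_yu,-\partial_xu)$.

### 3.1. The Variation Assumption.

Let $TV$ denote total variation. We assume that the samples are strictly convex and that

$$\mathbb E\,TV(b_1)+\mathbb E\,TV(b_2)<\infty.\tag{3.1}$$

We will use Banach's formula [2]: a continuous function $b$ on a compact interval satisfies $TV(b)=\int\#\{y:b(y)=x\}\,dx$.

**Proposition 3.1.** *For strictly convex samples, each of the following implies (3.1).*

1. *The samples are polynomials of degree at most a fixed $k$. In particular, they may be positive definite quadratics with any distribution.*
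2. *Each sample is submodular or supermodular.*
3. *The samples are $C^2$ with positive definite Hessians, and $\mathbb E\sqrt\kappa<\infty$, where $\kappa(\omega)$ is the largest condition number of the Hessian on $\Theta$.*

**Proof:** It suffices to consider $b_1$ on $[l_2,r_2]$.

In case 1, let $l_1<x<r_1$. The solutions of $b_1(y)=x$ are roots of the polynomial $\partial_1F(x,\cdot)$. There are at most $k-1$ of them, unless $b_1$ is constant. Hence $TV(b_1)\le(k-1)(r_1-l_1)$.

In case 2, $b_1$ is monotone by Topkis's theorem [17], so $TV(b_1)\le r_1-l_1$.

In case 3, $|\partial_{12}F|\le\sqrt\kappa\,\partial_{11}F$. Suppose that $b_1(y')>b_1(y)+\sqrt\kappa\,|y'-y|$. Then $\partial_1F$ strictly increases along the segment from $(b_1(y),y)$ to $(b_1(y'),y')$. By optimality it is nonnegative at the first point and nonpositive at the second, a contradiction. Hence $b_1$ is $\sqrt\kappa$-Lipschitz. □

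### 3.2. Recurrence and Winding Numbers.

A closed orbit encloses a region whose boundary follows the field. The next proposition extracts a weak version of such a region from a path that merely keeps returning to a point outside $Z$.

**Proposition 3.2.** *Let $z$ be a path as in Proposition 2.1, with a limit point $p\notin Z$. There are a compactly supported measurable function $u:\mathbb R^2\to[0,1]$ and a sign $\varsigma\in\{-1,1\}$ with the following properties.*

*(a) Put $T:=\varsigma\nabla^\perp u$. If $U$ is open and $\ell\cdot\xi\ge0$ for all $\xi\in V[U]$, then $\ell\cdot T\ge0$ on $U$ as a distribution.*

*(b) $u=1$ almost everywhere on a nonempty open set disjoint from $Z$.*

**Proof:** Take $e,c,r$ from (2.3). We write the argument for $e=(1,0)$. The other three cases are rotations of it.

The path leaves $B(p,4r)$ after every late visit. We can therefore choose times $t_k<t_k'$ tending to infinity such that $z(t_k)\to p$, $z(t_k')\to p$, and $z$ leaves $B(p,4r)$ in between. Close this piece of the path with a segment $\sigma_k\subset B(p,r)$, whose length tends to zero. Let $N_k$ be the winding number of the resulting polygon.

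The function $N_k$ is integer valued, piecewise constant, and zero outside a fixed disc. The measure $\nabla^\perp N_k$ is the sum, over the edges, of the unit tangent times arc length. For any integer $j$, the measure $\nabla^\perp\mathbf 1\{N_k\ge j\}$ is a nonnegative pointwise multiple of $\nabla^\perp N_k$, and its density with respect to arc length is at most one. Outside $\sigma_k$, its direction is therefore the direction of an edge of $z$ through the point in question.

Choose a point $q_k$ of the polygon with $2r<|q_k-p|<3r$ which is not a vertex and lies on no two nonparallel edges. For large $k$, the velocity $\xi$ of the path in $B(q_k,r)$ satisfies $\xi_1\ge c$ and $|\xi_2|\le1$. Consequently, on that ball,

$$a\,\partial_xN_k+\partial_yN_k\ge0,\qquad\forall\,|a|\le c,$$

and $N_k$ jumps upward across the edge through $q_k$. Let $j_k$ be its value just above $q_k$, and let

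$$D:=\{(x,y)\in B(0,r):|x|<cy\}.$$

Then $N_k\ge j_k$ almost everywhere on $q_k+D$, and $N_k<j_k$ almost everywhere on $q_k-D$.

If $j_k\ge1$, put $u_k:=\mathbf 1\{N_k\ge j_k\}$ and $\varsigma_k:=1$. Otherwise put $u_k:=\mathbf 1\{N_k<j_k\}$ and $\varsigma_k:=-1$. In either case $u_k$ vanishes outside the fixed disc and equals one on $q_k+\varsigma_kD$. Along a subsequence, $\varsigma_k=\varsigma$, $q_k\to q$, and $u_k\to u$ weak-* in $L^\infty$. Then $u=1$ almost everywhere on $q+\varsigma D\subset B(p,4r)$, which proves (b).

For (a), let $\varphi\in C_c^\infty(U)$ be nonnegative. For large $k$, (2.4) gives $\dot z(t)\in V[U]$ whenever $t\ge t_k$ and $z(t)\in\operatorname{supp}\varphi$. Therefore

$$\langle\varsigma\,\ell\cdot\nabla^\perp u_k,\varphi\rangle\ge-|\ell|\,\|\varphi\|_\infty\operatorname{length}(\sigma_k).$$

Letting $k\to\infty$ proves (a). □

### 3.3. A Weak Bendixson Criterion.

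We use the slicing theorem for functions of locally bounded variation [1, §3.11]. It states that almost every horizontal slice of such a function $u$ has locally bounded variation. Moreover, $\partial_xu$ and $|\partial_xu|$ are the integrals over $y$ of the derivatives of the slices and of their total variation measures. The same holds for vertical slices.

**Proposition 3.3.** *Assume strict convexity and (3.1). If a compactly supported measurable $u:\mathbb R^2\to[0,1]$ satisfies property (a) of Proposition 3.2, then $uv=0$ almost everywhere.*

**Proof:** The difficulty is that $u$ need not have bounded variation near $Z$. Steps 2 and 3 handle this by truncating the field.

*Step 1. The level lines of $u$ follow $V$.* Near a point outside $Z$, (2.3) allows us to apply (a) with the two independent vectors $e\pm ce^\perp$. Hence $T$ is a Radon measure on $Z^c$, and $u$ has locally bounded variation there. Below, derivatives of $u$ are regarded as measures on $Z^c$ only.

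Write $T=\tau|T|$ with $|\tau|=1$. For $\theta\notin Z$, the cone $\mathbb R_+V(\theta)$ is closed and convex. If $\tau(\theta)$ lies outside it, we can separate the two by a vector, add a small multiple of $e$ from (2.3), and perturb. This gives a rational $\ell$ with

$$\ell\cdot\tau(\theta)<0<\min_{\xi\in V(\theta)}\ell\cdot\xi.$$

By semicontinuity, $\ell\cdot\xi>0$ on $V[U]$ for some rational disc $U\ni\theta$. There are countably many such pairs $(\ell,U)$, and for each of them (a) gives $\ell\cdot\tau\ge0$ at $|T|$-almost every point of $U$. Thus $\tau\in\mathbb R_+V$ at $|T|$-almost every point.

At these points, let $W(\theta)$ be the shortest vector of $V(\theta)$ on the ray through $\tau(\theta)$. Elsewhere let $W:=v$. Then $W$ is a Borel selection of $V$ parallel to $T$, so

$$W_1\,\partial_xu+W_2\,\partial_yu=0\quad\text{on }Z^c.\tag{3.2}$$

*Step 2. A weak-type bound.* Let $E_\delta:=\{\max(|W_1|,|W_2|)>\delta\}\setminus Z$. We show that

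$$\lim_{\delta\downarrow0}\ \delta\,\big(|\partial_xu|+|\partial_yu|\big)(E_\delta)=0.\tag{3.3}$$

For each $x$, define a measure on $\mathbb R$ by

$$\nu_x(J):=\mathbb E\,\#\{y\in J:b_1(y)=x\}.$$

The function $b_1$ is constant on each side of $[l_2,r_2]$, and only countably many $x$ are atoms of these two constants. So Banach's formula gives $\int\nu_x(\mathbb R)\,dx=\mathbb E\,TV(b_1)<\infty$.

If $b_1-x$ has no zero on $[y,y']$, then it has constant sign there. It follows that, for $y\le y'$,

$$|\xi-\xi'|\le\nu_x([y,y']),\qquad\forall\,\xi\in V_1(x,y),\ \xi'\in V_1(x,y').\tag{3.4}$$

By (a), $\partial_yu$ has one sign on the open set $\{v_1>0\}$ and the opposite sign on the open set $\{\bar v_1<0\}$. Hence, for almost every $x$, the slice $u(x,\cdot)$ is monotone on each component $J$ of $\{y:0\notin V_1(x,y)\}$. Its variation on $J$ is at most one, as is its jump at any single point.

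Suppose that $(x,y)\notin Z$ and $|W_1(x,y)|>\delta$. If $0\in V_1(x,y)$, then (3.4) gives $\nu_x(\{y\})>\delta$. Otherwise $y$ lies in a component $J$. Unless $J=\mathbb R$, we have $0\in V_1$ at an endpoint of $J$, and (3.4) gives $\nu_x(\bar J)>\delta$.

Let $m_\delta(x)$ count the sets of $\nu_x$-mass greater than $\delta$ among all singletons and all closures $\bar J$. We have shown that the variation of the slice on $\{|W_1|>\delta\}$ is at most $1+m_\delta(x)$. Each point belongs to at most three of these sets, so their masses sum to at most $3\nu_x(\mathbb R)$. Therefore $\delta m_\delta(x)\le3\nu_x(\mathbb R)$, and $\delta m_\delta(x)\to0$ whenever $\nu_x(\mathbb R)<\infty$. Since $u$ has compact support, slicing and dominated convergence give

$$\delta\,|\partial_yu|(\{|W_1|>\delta\})\to0.$$

In the same way, $\delta\,|\partial_xu|(\{|W_2|>\delta\})\to0$. By (3.2), we have $|\partial_xu|\le|\partial_yu|$ where $|W_1|\ge|W_2|$, and the reverse inequality elsewhere. This proves (3.3).

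*Step 3. The field $uv$ is divergence free.* Let $S_\delta(t):=\operatorname{sign}(t)(|t|-\delta)_+$, applied to vectors componentwise. Fix $y$ and consider

$$f(x):=u(x,y)\,S_\delta(v_1(x,y)).$$

The function $v_1(\cdot,y)$ is nonincreasing, with left limit $\bar v_1$ and right limit $v_1$. Thus $f$ vanishes almost everywhere outside the two open half-lines $\{v_1>\delta\}$ and $\{\bar v_1<-\delta\}$. These half-lines lie in $E_\delta$. By (3.3), $f$ has bounded variation for almost every $y$. We claim that

$$df\le\mathbf 1_{Z^c}\,S_\delta(W_1)\,du(\cdot,y).\tag{3.5}$$

Outside $Z$ we use the product rule. Since $u\ge0$ and $v_1\le W_1\le\bar v_1$, the atom of $df$ at $x$ is

$$u(x+)S_\delta(v_1)-u(x-)S_\delta(\bar v_1)\le S_\delta(W_1)\big(u(x+)-u(x-)\big).$$

For the nonatomic parts, the term $u\,dS_\delta(v_1)$ is nonpositive, and $v_1=W_1$ except at countably many $x$. This gives (3.5) outside $Z$.

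The slice of $Z$ lies in the closed interval between the two half-lines. There $df$ consists of at most two atoms, at the endpoints. They are nonpositive, because $f\ge0$ on the left half-line, $f=0$ in between, and $f\le0$ on the right half-line. This proves (3.5).

Integrate (3.5) over $y$ and add the analogous inequality for vertical lines. Using (3.2), we obtain

$$\operatorname{div}\big(uS_\delta(v)\big)\le\mathbf 1_{Z^c}\,S_\delta(W)\cdot\nabla u=\mathbf 1_{E_\delta}\big(S_\delta(W)-W\big)\cdot\nabla u.$$

Each component of $S_\delta(W)-W$ is bounded by $\delta$. By (3.3), the total variation of the right side tends to zero. Hence $\operatorname{div}(uv)\le0$ on all of $\mathbb R^2$. Testing against a function equal to one near the support of $u$ shows that this nonpositive measure has mass zero. Thus $\operatorname{div}(uv)=0$.

*Step 4. The stream function vanishes.* By Step 3, $uv=\nabla^\perp\psi$ for a compactly supported Lipschitz function $\psi$. Then $v\cdot\nabla\psi=0$, and hence $v\cdot\nabla|\psi|=0$, almost everywhere. Since $v_1=\alpha_1-\mathbb E\,\mathbf 1\{b_1(y)\le x\}$, and similarly for $v_2$, integration along lines gives

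$$0=\iint v\cdot\nabla|\psi|\,dx\,dy=\mathbb E\int|\psi(b_1(y),y)|\,dy+\mathbb E\int|\psi(x,b_2(x))|\,dx.$$

By continuity, the graphs of $b_1$ and $b_2$ almost surely avoid the open set $\{\psi\ne0\}$.

Suppose that this set has a component $O$. Almost surely, $x-b_1(y)$ and $y-b_2(x)$ have constant signs on $O$. So $v$ is constant on $O$. If this constant is zero, then $\nabla\psi=0$ on $O$. If it is not, then $\psi$ is constant along segments in $O$ parallel to it. In either case, a segment from a point of $O$ to $\partial O$ carries a nonzero value of $\psi$ to the boundary, where $\psi=0$. This contradiction shows that $\psi\equiv0$, and so $uv=0$. □

### 3.4. The Convergence Theorem.

**Theorem 3.4.** *Let $d=2$. Assume that the samples are strictly convex and satisfy (3.1). Then, for all levels $\alpha_1,\alpha_2\in(0,1)$ and every starting point,*

$$\lim_{n\to\infty}\operatorname{dist}(\theta_n,Z)\overset{a.s.}{=}0.$$

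*If $Z$ is totally disconnected, for example finite or countable, then $\theta_n$ converges almost surely to a point of $Z$.*

**Proof:** Work on the event of Proposition 2.1, and suppose that a limit point lies outside $Z$. By Propositions 3.2 and 3.3, $v=0$ almost everywhere on a nonempty open set disjoint from $Z$. This is impossible, since $v\in V$. Finally, the limit set of a bounded sequence whose increments tend to zero is connected. □

Convexity alone does not suffice. Take $\Theta=[-1,1]^2$ and $\alpha_1=\alpha_2=1/2$. Let $Y$ be uniform on $[-1,1]$, let $s$ be an independent fair sign, and put

$$G(x,y):=\frac{(y-Y)_+^2}{3-x}+\frac{(Y-y)_+^2}{3+x}+3sy.$$

This function is convex and $C^1$. We have $\partial_xG\ge0$ exactly when $y\ge Y$, and $\partial_yG$ has the sign of $s$. Let $F$ be $G(x,y)$ or $G(y,-x)$ with equal probability. Its drift is the rotation $(-y,x)/4$.

Until the projection acts, $|\theta_n|^2-\frac12\sum_{k<n}\gamma_k^2$ is then a martingale. Suppose that $|\theta_0|=1/2$ and that the stepsizes are deterministic with $\sum\gamma_n^2$ small. By Doob's inequality, the iterates stay in the annulus $1/4\le|\theta|\le3/4$ with probability at least $1/2$. On that event they almost surely do not converge, because the drift is continuous and nonzero there.

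## 4. The Drift in Any Dimension.

The divergence argument used the monotonicity of $g_i$ in $\theta^i$. We now ask whether joint convexity of the samples imposes anything more. Let

$$K:=\prod_{i=1}^d[\alpha_i-1,\alpha_i]$$

be the box spanned by the possible steps. Every drift takes values in $K$. Call a field $g$ *admissible* if it is smooth on a neighborhood of $\Theta$ and $\partial_ig_i<0$ on $\Theta$ for each $i$. These are the gradient fields of smooth games in which player $i$ chooses $\theta^i$ and has a payoff strongly concave in $\theta^i$.

### 4.1. Realizing a Prescribed Drift.

**Theorem 4.1.** *Every admissible field $g$ with $g(\Theta)\subseteq K/d$ is the drift of a random smooth function whose Hessians on $\Theta$ lie between two fixed positive multiples of the identity.*

**Proof:** Put $p_i:=\alpha_i-d\,g_i$. On $\Theta$ we have $0\le p_i\le1$ and $\partial_ip_i\ge m$ for some $m>0$. Let $G_i(\theta)$ be the integral of $p_i$ in the $i$th variable from $l_i$ to $\theta^i$.

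Choose independently $I$ uniform on $\{1,\dots,d\}$, $Y$ uniform on $[0,1]$, and signs $s_j$ with $\mathbb P[s_j=1]=\alpha_j$. Define

$$F(\theta):=G_I(\theta)-Y\theta^I+\sum_{j\ne I}\Big(\frac A2(\theta^j)^2+Ls_j\theta^j\Big).$$

Let $C$ bound the norms of the Hessians of all $G_i$ on $\Theta$. On a vector with $I$th component $a$ and remaining part $h$, the Hessian form of $F$ is at least

$$ma^2-2C|a||h|+(A-C)|h|^2\ge\frac m2a^2+\Big(A-C-\frac{2C^2}m\Big)|h|^2.$$

Choose $A$ so that the last coefficient is positive. Then choose $L$ so large that $\partial_jF$ has the sign of $s_j$ throughout $\Theta$ for every $j\ne I$. Since $\partial_IF=p_I-Y$,

$$\mathbb P[\partial_iF(\theta)\ge0]=\frac1d\,p_i(\theta)+\frac{d-1}d\,\alpha_i=\alpha_i-g_i(\theta).\qquad\square$$

Since $0$ is interior to $K$, a small positive multiple of any admissible field is a drift. Multiplying a field by a constant only changes the speed of its flow. For example, the Lorenz field

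$$\big(10(\theta^2-\theta^1),\ \ \theta^1(28-\theta^3)-\theta^2,\ \ \theta^1\theta^2-\tfrac83\theta^3\big)$$

is admissible on every box. It is therefore the mean dynamics of (2.1) for a random strongly convex function.

More generally, we can use a device of Smale [16]; see also [7]. Let $f$ be any smooth vector field on the hyperplane $H=\{\sum_j\theta^j=0\}$, and let $P$ be the orthogonal projection onto $H$. The field

$$f(P\theta)-\lambda\Big(\sum_j\theta^j\Big)(1,\dots,1)$$

is admissible for large $\lambda$. Under its flow, $P\theta$ follows $f$ while $\sum_j\theta^j$ decays exponentially. Hence any smooth dynamics on a bounded region of $\mathbb R^{d-1}$ occurs within the mean dynamics for $d$ controls.

### 4.2. Sharpness of the Factor $1/d$.

In Theorem 4.1, each sample carries information about only one component of the drift. We show that no construction does better in the worst case. Given a convex function and a choice of subgradients, put $f_i:=1$ where its $i$th subgradient component is nonnegative, and $f_i:=-1$ elsewhere. Call a cube *plain* if some $f_i$ is constant on it.

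**Proposition 4.2.** *Let $1\le k\le d$ and $R:=32d$. Let $G$ be convex on a neighborhood of a $k$-dimensional coordinate cube. Divide the cube into $R^{nk}$ equal subcubes. The fraction that are not plain is at most $(1-R^{-d})^n$.*

**Proof:** Subcubes of a plain cube are plain. By iteration, it suffices to find one plain subcube when $n=1$.

Rescale the cube to $[-2,2]^k$. The maximum of $G$ over $[-1,1]^k$ is attained at a vertex. After reflections, this vertex is $\mathbf 1=(1,\dots,1)$. A subgradient $a$ at $\mathbf 1$ then has nonnegative components, and we may assume that $a_1$ is the largest.

If $a_1=0$, then $G$ is constant on $[-1,1]^k$, and all subgradients vanish in the interior of this cube. If $a_1>0$, then every $\theta\in(\frac32,2)\times(1-\frac1{2k},1)^{k-1}$ satisfies

$$G(\theta)\ge G(\mathbf 1)+a_1\Big(\frac12-\frac{k-1}{2k}\Big)>G(\mathbf 1)\ge G(1,\theta^2,\dots,\theta^k).$$

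So $\partial_1G(\theta)>0$ there. In both cases we have found an open box, with sides at least $1/(2d)$, on which a subgradient component is always zero or has a fixed strict sign. This conclusion is unaffected by the reflections. The box contains a grid cube, since these have side $1/(8d)$. □

**Theorem 4.3.** *Let $d\ge2$ and $c>1/d$. There is an admissible field with values in $cK$ that is not the drift of any random convex function.*

**Proof:** Rescale $\Theta$ to $[0,1]^d$ and fix $n$. A uniform point of $\Theta$ can be written as

$$\theta=R^{-n}\big(a+(\eta+\beta)/2\big),$$

where $a\in\{0,\dots,R^n-1\}^d$, $\eta\in[0,1)^d$ and $\beta\in\{0,1\}^d$ are independent and uniform. Put $\chi_i(\theta):=\prod_{j\ne i}(-1)^{\beta_j}$. This function has integral zero and does not depend on $\theta^i$.

Fix a convex function. For given $(a,\eta)$, regard its signs $f_i$ as functions of $\beta$. Call $(a,\eta)$ *good* if, on every face of $\{0,1\}^d$ with a nonempty set $J$ of free coordinates, some $f_i$ with $i\in J$ is constant. There are at most $3^d$ faces. For each one, fix the coordinates of $\theta$ outside $J$ and apply Proposition 4.2 to the resulting slice. This shows that $(a,\eta)$ fails to be good with probability at most $3^d(1-R^{-d})^n$.

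For good $(a,\eta)$, we claim that every such face satisfies

$$\sum_{i\in J}\Big|\operatorname*{avg}_{\beta\in\text{face}}\ f_i(\beta)\prod_{j\in J\setminus\{i\}}(-1)^{\beta_j}\Big|\le1.$$

This is clear if $|J|=1$. Otherwise, choose $k\in J$ with $f_k$ constant on the face. The term $i=k$ vanishes. Every other term is at most the average of the corresponding terms for the two subfaces $\beta_k=0$ and $\beta_k=1$. The claim follows by induction.

Applying the claim to the whole discrete cube gives

$$\sum_i\int_\Theta f_i\chi_i\le1+\delta_n,\qquad\delta_n:=d\,3^d(1-R^{-d})^n.$$

For a random convex function with drift $g$, we have $\mathbb Ef_i=2\alpha_i-1-2g_i$. Every drift therefore satisfies

$$-2\sum_i\int_\Theta g_i\chi_i\le1+\delta_n.\tag{4.1}$$

Choose $n$ with $1+\delta_n<cd$. Let $\chi_i^\epsilon$ be smooth, bounded by one, independent of $\theta^i$, and convergent to $\chi_i$ in $L^1(\Theta)$ as $\epsilon\downarrow0$. Put

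$$g_i:=c\Big(\alpha_i-\frac12-\frac{(1-\epsilon)\chi_i^\epsilon+\epsilon(2\theta^i-1)}2\Big).$$

This field is admissible and takes values in $cK$. As $\epsilon\downarrow0$, the left side of (4.1) tends to $cd$. So (4.1) fails for small $\epsilon$. □

## 5. A Cauchy Example with Three Controls.

The results of §4 concern the drift. We now give a statement about the iterates, within the class of quadratics covered by Theorem 3.4. The example is a negative feedback loop of length three.

Let $\Theta=[-1,1]^3$, let every $\alpha_i=1/2$, and read indices modulo 3. Let $I$ be uniform on $\{1,2,3\}$, and let $X_1,X_2,X_3$ be standard Cauchy variables, all independent. Define

$$F(\theta):=\frac12\Big[(\theta^I+3\theta^{I-1})^2+(\theta^{I-1})^2+(\theta^{I+1})^2\Big]-X_I\theta^I-20\sum_{j\ne I}X_j\theta^j.\tag{5.1}$$

The Hessian takes three values, each positive definite.

We use the following theorem of Pemantle [14, Theorem 1]. Suppose that $\theta_{n+1}=\theta_n+\gamma_n(g(\theta_n)+\xi_{n+1})$, where $g$ is $C^2$, the $\xi_n$ are bounded martingale differences, and $\gamma_n$ is of exact order $n^{-\rho}$ with $1/2<\rho\le1$. Let $p$ be a zero of $g$ at which the Jacobian has an eigenvalue with positive real part. Suppose also that $\mathbb E[(e\cdot\xi_{n+1})_+\mid\mathcal F_n]$ is bounded away from zero, uniformly over unit vectors $e$, when $\theta_n$ is near $p$. Then $\mathbb P[\theta_n\to p]=0$.

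**Theorem 5.1.** *For the function (5.1), the origin is the unique minimizer of the median of $F(\theta)$, and $Z=\{0\}$. Nevertheless, if $\gamma_{n-1}=\sigma n^{-\rho}$ with $\sigma>0$ and $1/2<\rho\le1$, then from every starting point the iterates (2.1) almost surely do not converge.*

**Proof:** We have $F(0)=0$. For $\theta\ne0$ and given $I$, the variable $F(\theta)$ is Cauchy with a positive center. Hence $\mathbb P[F(\theta)\le0]<1/2$, and its median is positive.

Conditioning on $I$ gives the drift

$$g_i(\theta)=-\frac1{3\pi}\Big[\arctan(\theta^i+3\theta^{i-1})+\arctan\frac{10\theta^i+3\theta^{i+1}}{20}+\arctan\frac{\theta^i}{20}\Big].$$

Since $g(0)=0$, the origin is in $Z$. If $g_i(\theta)<0$ and $\theta^i>-1$, then $\mathbb P[b_i<\theta^i]=\mathbb P[\partial_iF(\theta)>0]>1/2$. So at a point of $Z$, $g_i<0$ forces $\theta^i=-1$. Similarly, $g_i>0$ forces $\theta^i=1$.

Suppose that $\theta\in Z$ and $m:=\max_j|\theta^j|>0$. If $\theta^{i-1}=m$, then the bracket above is at least

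$$\arctan(2m)-\frac{14m}{20}\ge m\Big(\arctan2-\frac7{10}\Big)>0.$$

Hence $\theta^i=-1=-m$. Likewise, $\theta^{i-1}=-m$ forces $\theta^i=m$. The signs cannot alternate around a cycle of length three, so $Z=\{0\}$.

The Jacobian of $g$ at the origin is circulant, with eigenvalues

$$-\frac1{3\pi}\Big(\frac{31}{20}+3\bar\zeta+\frac3{20}\zeta\Big),\qquad\zeta^3=1.$$

One is negative, and the other two have real part $1/(120\pi)>0$.

Given $I$, the signs of the three partial derivatives are independent. Near the origin, each of the eight sign patterns therefore has probability bounded away from zero. For any unit vector $e$, two of these patterns give values of $e\cdot\xi_{n+1}$ that differ by $\|e\|_1\ge1$. This verifies the noise condition.

By Pemantle's theorem, the unprojected recursion, started at any fixed time, converges to the origin with probability zero. On the event $\theta_n\to0$, the projection is eventually inactive, so this event also has probability zero. By Proposition 2.1, no other limit is possible. □

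Adding independent terms $\frac12(\theta^j)^2-X_j\theta^j$ for $j>3$ extends the example to every $d\ge3$.

## 6. Conclusion.

Without the monotonicity condition, the asymmetric signum algorithm searches for an equilibrium of a game among its coordinates. For random positive definite quadratics, two controls always approach the equilibrium set. Three controls can fail to do so, even when the only equilibrium is the minimizer of the median.

Three questions remain open. We do not know whether (3.1) can be removed from Theorem 3.4 for strictly convex samples. We have not proved convergence to a single point when $Z$ contains a continuum. Finally, the argument of §3 gives no rate of convergence.
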